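# Sharp inducing-variable budgets for fast rates in Bayesian online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational Gaussian process (GP) regression attains the minimax predictive regret once the number of inducing variables reaches the effective dimension $D=T^{d/(d+2s)}$. Here $T$ is the horizon, $s$ the smoothness and $d$ the input dimension. We determine how far this budget can be lowered. Order $D$ is necessary for tracking the exact posterior in Wasserstein distance at its contraction rate. For minimax regret, order $D^{1/2}$ is necessary and sufficient, provided that the inducing variables may be linear functionals chosen from past responses. A one-pass algorithm attains this budget with $O(D)$ operations per round, in place of $O(D^2)$. We then analyze inducing variables trained by maximizing the evidence lower bound. For $s>d$, they require order $D^{2s/(d+2s)}$ variables over a Sobolev ball, and order $D^{1-d/(2s)}$ on average over the prior. Training therefore saves a polynomial factor, and also misses the best budget by a polynomial factor. All thresholds follow from regret bounds that match up to constants for every budget and every $s>0$.

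## 1 Introduction

A sparse variational GP updates the law of $J$ linear functionals of the regression function, called inducing variables, and leaves the conditional prior unchanged (Titsias, 2009). Its cost is governed by $J$. Statistical theory has repeatedly found that the appropriate size for $J$ is the effective dimension of the problem (Nieman et al., 2022, 2023).

Ohn (2026) brought this theory to online prediction under logarithmic loss. His comparison theorem bounds the extra regret of an approximate posterior by a multiple of $\sum_t(\varepsilon_t\alpha_t+\alpha_t^2)$. Here $\varepsilon_t$ is the contraction radius of the exact posterior and $\alpha_t$ is the Wasserstein error of the approximation. For spectral inducing variables and $s>d$, he concludes that $J\gtrsim D=T^{d/(d+2s)}$ preserves the minimax regret, which is itself of order $D$.

This leaves two questions. What is the smallest budget with which any choice of inducing variables preserves the minimax regret? And what budget is needed when they are chosen by the usual criterion, the evidence lower bound (ELBO)?

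We settle both. The table gives the necessary and sufficient order of $J$ for regret $O(D)$ when $s>d$. Theorem 2.2 covers all $s>0$.

| Choice of inducing variables | Worst case over a Sobolev ball | Average over the prior |
|---|---|---|
| Without using the responses | $D$ | $D$ |
| Trained by the ELBO | $D^{2s/(d+2s)}$ | $D^{1-d/(2s)}$ |
| Best possible | $D^{1/2}$ | $D^{1/2}$ |

For $d=1$ and $s=3/2$, the four distinct budgets are $T^{1/4}$, $T^{3/16}$, $T^{1/6}$ and $T^{1/8}$.

The gaps come from the price that each criterion puts on unresolved prior variance. A residual variance $v$ costs order $v$ in squared Wasserstein distance, but only order $v^2$ in predictive log loss. This produces the square root. The ELBO, like the Wasserstein distance, charges for $v$ linearly. It will therefore accept a squared error in the mean as large as the $J$th prior eigenvalue before it gives up the $J$th spectral direction. Most of our work consists in showing that the maximizer really makes this trade, and in finding how large the error is for a typical draw from the prior.

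### 1.1 Related work

**Statistical theory for sparse GPs.** Burt et al. (2020) give upper and lower bounds on the Kullback–Leibler (KL) divergence to the exact posterior. Nieman et al. (2022) obtain minimax contraction at the effective dimension, and Nieman et al. (2023, Theorem 7) show that polynomially fewer population spectral features fail. Stankewitz and Szabó (2024) prove contraction rates for conjugate gradient and Lanczos approximations. The first row of our table is a routine extension of this literature and of Ohn (2026), and serves as the baseline.

**Response-dependent inducing variables.** Learning inducing features other than point values goes back to Lázaro-Gredilla and Figueiras-Vidal (2009). Wenger et al. (2024) train linear projections with an ELBO in a different variational family. The closest work is Xun (2026), who studies the KL divergence for fixed data. Xun shows that adding the posterior mean as one inducing feature makes the variational mean exact, and uses the span of this feature and $J-1$ leading eigenvectors to compute the worst-case optimal divergence. We use both constructions. Our subject is the statistical risk of the optimizing subspace, which the value of the divergence does not determine.

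**Decoupled and streaming approximations.** Cheng and Boots (2017) and Salimbeni et al. (2018) propose a larger basis for the mean than for the covariance. Theorem 4.1 applies to their families and bounds from below the size of the covariance basis. For point estimation, series methods already achieve a per-round cost near the effective dimension (Zhang and Simon, 2022). Our algorithm achieves this cost within the sparse variational family.

### 1.2 Contributions and organization

Section 2 states the matching regret bounds and shows that Wasserstein tracking cannot separate the rows of the table. Section 3 proves deterministic inequalities for ELBO-trained subspaces and derives from them the two rates in the middle row. Section 4 establishes the square-root threshold and gives a one-pass algorithm that needs no knowledge of the horizon. Section 5 discusses the scope of the results. The appendices contain all proofs.

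### 1.3 Notation

The symbol $\|\cdot\|$ denotes the norm of $\ell^2$ or of $L^2(\mathbb P_X)$, and $(e_j)$ is the standard basis of $\ell^2$. For a positive operator $M$, put $\|w\|_M^2=\langle w,Mw\rangle$. Subscripts $\le m$ and $>m$ select coordinates of a sequence or terms of a basis expansion. When a subspace $S$ is under discussion, $P$ is the orthogonal projection onto it and $P^\perp=I-P$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the model, but not on $t$, $T$ or $J$.

## 2 Main results

### 2.1 Statistical setup

The observations are
$$Y_t=f^\star(X_t)+\xi_t,$$
with all $X_t\sim\mathbb P_X$ and $\xi_t\sim\mathrm N(0,1)$ independent. Any known noise variance reduces to this case by scaling. The prior $\Pi_0$ is the law of $f=\sum_j\sqrt{\lambda_j}Z_j\psi_j$, where the $Z_j$ are independent standard normal variables.

**Assumption 2.1 (Prior spectrum).** The functions $\psi_j$ form an orthonormal basis of $L^2(\mathbb P_X)$ with $\sup_{j,x}|\psi_j(x)|\le B$. The eigenvalues are nonincreasing and satisfy $\lambda_j\asymp j^{-b}$, where $b=1+2s/d$ and $s>0$.

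This assumption holds throughout. We write $D_t=\lceil t^{1/b}\rceil$ and consider two settings.

- In the *worst-case setting*, $f^\star$ ranges over $\mathcal F=\{\sum_jf_j\psi_j:\sum_jj^{b-1}f_j^2\le R^2\}$, with $R>0$ fixed.
- In the *average setting*, $f^\star\sim\Pi_0$ independently of the design and the noise, and expectations include this draw.

A law $Q$ for $f$ has excess predictive risk
$$r(Q)=\int\mathrm{KL}\Big(\mathrm N(f^\star(x),1)\,\Big\|\int\mathrm N(f(x),1)\,Q(\mathrm df)\Big)\mathbb P_X(\mathrm dx).$$
If each $Q_t$ is computed from the first $t$ observations, the expected predictive regret is $\mathfrak R_T=\sum_{t=0}^{T-1}\mathbb E\,r(Q_t)$. Its supremum over $\mathcal F$ is $\mathfrak R_T^{\sup}$, and its value in the average setting is $\mathfrak R_T^{\rm ave}$.

### 2.2 Sparse variational posteriors

Put $\Lambda=\operatorname{diag}(\lambda_j)$, $\phi(x)=(\sqrt{\lambda_j}\psi_j(x))_j$ and $f_w=\langle w,\phi(\cdot)\rangle$. Then $\|f_w\|=\|w\|_\Lambda$ and $\|\phi(x)\|^2\le\kappa:=B^2\sum_j\lambda_j$.

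An inducing variable is a functional $\sum_jw_jZ_j$ with $w\in\ell^2$. Spectral features correspond to $w=e_j$, and point values to $w=\phi(z)$. A collection of inducing variables matters only through the span $S$ of its vectors $w$. Let $\mathcal Q(S)$ consist of the laws that give these variables an arbitrary distribution and retain the conditional prior given them.

Fix $t$ and suppress it in the notation. Define
$$\Phi w=(f_w(X_i))_{i\le t},\qquad A=\Phi^*\Phi,\qquad H=I+A,\qquad\mu=H^{-1}\Phi^*Y_{1:t}.$$
Let $a_1\ge a_2\ge\cdots\ge0$ be the eigenvalues of $A$, and let $U_j$ be the span of $j$ leading orthonormal eigenvectors. In the coordinates $Z$, the exact posterior is $\Pi_t=\mathrm N(\mu,H^{-1})$.

The minimizer of $\mathrm{KL}(Q\|\Pi_t)$ over $\mathcal Q(S)$ is $Q_t^S=\mathrm N(\mu_S,(I+PAP)^{-1})$, where $\mu_S$ minimizes $\|Y_{1:t}-\Phi w\|^2+\|w\|^2$ over $w\in S$ (Titsias, 2009; Nieman et al., 2023, Lemma 1). Equivalently, $\mu_S$ is the $H$-orthogonal projection of $\mu$ onto $S$. Set
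$$\Delta(S)=\|\mu-\mu_S\|_H^2,\qquad L(S)=\|f_{\mu_S}-f^\star\|^2,\qquad h(u)=u-\log(1+u).$$
The Gaussian KL formula on the finite-dimensional space $S+\operatorname{range}(A)$ gives
$$2\,\mathrm{KL}(Q_t^S\|\Pi_t)=\Delta(S)+\operatorname{tr}h(A)-\operatorname{tr}h(PAP);\tag{2.1}$$
see also Xun (2026, equation (2) and Theorem 2.1).

### 2.3 Main theorem

A *scheme with budget $J$* chooses a subspace $S_t$ with $\dim S_t\le J$ and a law $Q_t\in\mathcal Q(S_t)$. Both are measurable functions of the first $t$ observations and of independent randomness. We single out two classes, in both of which $Q_t=Q_t^{S_t}$.

- The scheme is *blind* if $S_t$ does not use the responses. The *spectral scheme* $S_t=\operatorname{span}(e_1,\dots,e_J)$ of Ohn (2026) is blind.
- The scheme is *trained* if each $S_t$ maximizes the ELBO to within one, that is,
$$\mathrm{KL}(Q_t^{S_t}\|\Pi_t)\le1+\inf_{\dim S\le J}\mathrm{KL}(Q_t^S\|\Pi_t).\tag{2.2}$$

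The tolerance in (2.2) allows a measurable choice from a countable dense family of subspaces. Define
$$q=\frac{(b-1)^2}{b-2}\quad\text{if }b>2,\qquad q=2(b-1)\quad\text{if }b\le2.$$

**Theorem 2.2 (Regret at every budget).** *There is $T_0$ such that the following hold for all $T\ge T_0$ and $J\ge1$.*

*(i) Over all schemes with budget $J$,*
$$\inf\mathfrak R_T^{\sup}\asymp\inf\mathfrak R_T^{\rm ave}\asymp D_T+TJ^{-2(b-1)}.$$

*(ii) Every trained scheme with budget $J$ satisfies*
$$\mathfrak R_T^{\sup}\asymp D_T+TJ^{-2(b-1)}+TJ^{-b},\qquad\mathfrak R_T^{\rm ave}\asymp D_T+TJ^{-2(b-1)}+TJ^{-q}.$$

*(iii) Over blind schemes with budget $J$,*
$$\inf\mathfrak R_T^{\sup}\asymp\inf\mathfrak R_T^{\rm ave}\asymp D_T+TJ^{-(b-1)},$$
*and the spectral scheme attains this order.*

A term $TJ^{-p}$ is $O(D_T)$ exactly when $J\gtrsim D_T^{(b-1)/p}$, which gives the table in the introduction. The theorem also locates two transitions. ELBO training attains the square-root budget in the worst case if and only if $s\le d/2$, and on average if and only if $s\le d$.

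### 2.4 Limits of Wasserstein tracking and of inducing points

The rate in part (i) is attained by the *augmented scheme*, which takes $S_t=\operatorname{span}(e_1,\dots,e_{J-1},\mu)$ and $Q_t=Q_t^{S_t}$. Let $\alpha_t^2=\mathbb E\,W_2^2(Q_t,\Pi_t)$, where $W_2$ is the quadratic Wasserstein distance on $L^2(\mathbb P_X)$.

**Proposition 2.3 (Wasserstein barrier).** *There is $c>0$ such that, for $J\le cD_t$, every scheme has $\alpha_t^2\gtrsim J^{1-b}$ in both settings. For the spectral, trained and augmented schemes, $\alpha_t^2\asymp J^{1-b}$ in this range.*

Consequently the penalty $\sum_t(\varepsilon_t\alpha_t+\alpha_t^2)$ is at least of order $TJ^{1-b}$ whenever $J=o(D_T)$. It cannot certify minimax regret for any such scheme.

The smaller budgets also depend on access to general linear functionals.

**Proposition 2.4 (Inducing points).** *Let $\mathbb P_X$ be uniform on the $d$-dimensional torus, and let $(\psi_j)$ be the real trigonometric basis ordered by frequency. Suppose $Q_t=Q_t^{S_t}$, where $S_t$ is spanned by $J$ point values whose locations may depend on all past data. Then $\mathfrak R_T^{\sup}\gtrsim TJ^{1-b}$.*

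This reduces to a lower bound for approximation by kernel translates, a type of result familiar in approximation theory (see Dũng and Micchelli, 2013). We include a short direct proof.

## 3 Inducing variables trained by the evidence lower bound

### 3.1 Structure of a trained subspace

Measure the quality of $S$ relative to the first $J-1$ eigenvalues by
$$\Gamma(S)=\operatorname{tr}h(PAP)-\sum_{j<J}h(a_j)-\Delta(S),\qquad\Gamma^*=\sup_{\dim S\le J}\Gamma(S).$$
By (2.1), a subspace of dimension at most $J$ is trained exactly when $\Gamma(S)\ge\Gamma^*-2$. The next result holds for every data set.

**Theorem 3.1 (Geometry of a trained subspace).** *We have $\Gamma^*\ge0$. Let $S$ be trained, and put $\gamma=(\Delta(S)+\Gamma^*-2)_+$. Then $\gamma\le a_J$, and*
$$\gamma\|w\|^2\le\|w\|_A^2\quad\text{for all }w\in S,\tag{3.1}$$
$$\|w\|_H^2\le(4a_J+7)\|w\|^2\quad\text{for all }w\perp S.\tag{3.2}$$

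In particular $\Delta(S)\le a_J+2$, whatever the responses are. Inequality (3.1) is used in both directions. If $S$ contains a vector with much high-frequency content, then $\Delta(S)$ must be small. If some competing subspace makes $\Gamma^*$ large, then $S$ contains no such vector, and the trained mean must underfit.

### 3.2 Risk of the trained mean

In the next two theorems, $t\ge1$ and $S_t$ is any trained subspace with budget $J$.

**Theorem 3.2 (Worst-case risk).** *Uniformly over $f^\star\in\mathcal F$,*
$$\mathbb E\,L(S_t)\lesssim D_t/t+J^{-b}.$$
*Conversely, there are constants $\delta,C>0$ such that the single function $f^\star=\delta\sum_j(\lambda_j/j)^{1/2}\psi_j$ belongs to $\mathcal F$ and satisfies*
$$\mathbb E\,L(S_t)\gtrsim J^{-b}\qquad\text{whenever }J^{-b}\ge CD_t/t.$$

The hard function has every Sobolev smoothness below $s+d/2$, so it is smoother than the class requires. Its tail is slightly too small for the ELBO to spend an inducing variable on it. Draws from the prior are rougher, and yet the trained mean estimates them more accurately.

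**Theorem 3.3 (Average risk).** *In the average setting,*
$$\mathbb E\,L(S_t)\lesssim D_t/t+J^{-q}.$$
*If $b>2$, there are constants $C,J_0$ such that $\mathbb E\,L(S_t)\gtrsim J^{-q}$ whenever $J\ge J_0$ and $J^{-q}\ge CD_t/t$.*

The exponent $q$ comes from a balance that Appendix B makes rigorous. Fitting $k\gg J$ coefficients of a prior draw leaves an error $\Delta$ of order $tk^{1-b}$. The direction that carries those coefficients adds order $tJ^{1-b}/k$ to $\operatorname{tr}h(PAP)$. The two quantities agree at $k\asymp J^{(b-1)/(b-2)}$, where $k^{1-b}\asymp J^{-q}$.

## 4 Online prediction at the square-root budget

### 4.1 The price of unresolved variance

The following lower bound requires neither a Gaussian law for the inducing variables nor any assumption on how that law is fitted.

**Theorem 4.1 (Variance floor).** *For every $f^\star\in L^2(\mathbb P_X)$, every $S$ with $\dim S\le J$ and every $Q\in\mathcal Q(S)$,*
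$$r(Q)\ge\frac{1}{4(1+\kappa)^2}\Big(\sum_{j>J}\lambda_j\Big)^2.$$
*The bound remains true if $Q$ is translated by an arbitrary function.*

**Theorem 4.2 (Comparison with exact Bayes).** *Let $\mathfrak R_T^{\Pi}$ be the regret of the exact posterior. Uniformly over $\mathcal F$, and in the average setting, the augmented scheme satisfies*
$$\mathfrak R_T-\mathfrak R_T^{\Pi}\lesssim TJ^{-2(b-1)}+\sum_{t=1}^Tt^{-2(b-1)/b}.$$

The right side is $o(D_T)$ if $J/\sqrt{D_T}\to\infty$. When $s>d/2$, the budget $J\asymp T^{d/(4s)}=o(D_T)$ already keeps the regret within an additive constant of exact Bayes.

### 4.2 A one-pass algorithm

The augmented scheme needs the exact posterior mean. A pilot estimate from an earlier block of data can take its place.

**Algorithm 1 (Pilot-augmented sparse variational GP).** Output the prior for $t<4$. For each $n=1,2,4,\dots$, put $m=D_n$ and carry out the following steps.

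1. During rounds $n+1,\dots,2n$, accumulate $\hat f_j=n^{-1}\sum_{n<i\le2n}Y_i\psi_j(X_i)$ for $j\le m$.
2. Set $\hat w=\sum_{j\le m}\lambda_j^{-1/2}\hat f_je_j$ and $S^{(n)}=\operatorname{span}(e_1,\dots,e_{\lceil\sqrt m\rceil},\hat w)$.
3. Starting from the prior at round $2n+1$, maintain the variational posterior on $S^{(n)}$ for the observations $2n+1,\dots,t$. Output it as $Q_t$ for $4n\le t<8n$.

**Theorem 4.3 (Fast regret of the one-pass algorithm).** *At round $t$, Algorithm 1 uses $O(\sqrt{D_t})$ inducing variables and stores $O(D_t)$ real numbers. It performs $O(D_t)$ arithmetic operations and basis evaluations, and one evaluation of the prior variance. For every $T$, both $\mathfrak R_T^{\sup}$ and $\mathfrak R_T^{\rm ave}$ are $O(D_T)$.*

The total cost is $O(TD_T)$, compared with $O(TD_T^2)$ for the algorithm of Ohn (2026).

## 5 Conclusion

The effective dimension is the correct budget for Wasserstein tracking and for blind inducing variables. For predictive regret, it can be lowered to its square root and no further. ELBO training lies strictly between these two budgets for smooth priors, because it values residual variance more highly than log loss does.

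The results have a definite scope. The kernel and noise variance are fixed, and the inducing variables are chosen before the next input is revealed. The lower bounds in $J$ concern approximations that retain the conditional prior, so they do not cover plug-in predictors. A response-dependent feature may take many numbers to store, a cost that Theorem 4.3 includes. Finally, Section 3 concerns near-global maximizers of the ELBO over all linear functionals. We make no claim about the cost of finding one or about local maxima.

## A Proofs for Section 2

### A.1 Supporting lemmas

The lemmas below hold in both settings, uniformly over $\mathcal F$. Appendices B and C rely only on this subsection.

The posterior variance at $x$ is $v_\Pi(x)=\|\phi(x)\|_{H^{-1}}^2$ under $\Pi_t$. With $\rho_S(x)=\|P^\perp\phi(x)\|^2$, the variance under $Q_t^S$ is
$$v_S(x)=\rho_S(x)+\max_{w\in S}\{2\langle w,\phi(x)\rangle-\|w\|_H^2\}\le\rho_S(x)+v_\Pi(x).\tag{A.1}$$
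Both variances are at most $\kappa$. As in Ohn (2026), a GP law $Q$ with mean $m_Q$ and variance $v_Q$ has
$$r(Q)=\frac12\int\Big\{g(v_Q)+\frac{(m_Q-f^\star)^2}{1+v_Q}\Big\}\mathrm d\mathbb P_X,\qquad g(u)=\log(1+u)-\frac u{1+u}.\tag{A.2}$$
Since $g'(u)=u/(1+u)^2$, we have $u^2/\{2(1+u)^2\}\le g(u)\le u^2/2$. Hence
$$r(Q_t^S)\asymp L(S)+\|v_S\|^2.\tag{A.3}$$

For $t\ge1$, put $G=I+t\Lambda$ and $\mathcal E_t=\{G/4\preceq H\preceq3G\}$.

**Lemma A.1 (Regular design).** *For every $p>0$,*
$$\mathbb E\Big[\Big(1+\|f^\star\|^2+\sum_{i\le t}Y_i^2\Big)\mathbf 1_{\mathcal E_t^c}\Big]\le C_pt^{-p}.$$
*On $\mathcal E_t$, for all $j$ and $w$,*
$$t\lambda_j/4-1\le a_j\le3t\lambda_j+2,\qquad\|f_w\|^2\le4\|w\|_H^2/t,\qquad\|v_\Pi\|_\infty\lesssim D_t/t.$$

*Proof.* Splitting the sum at $D_t$ gives $\sum_j\lambda_j/(1+t\lambda_j)\lesssim D_t/t$. The statements on $\mathcal E_t$ follow from this bound, the operator inequalities and the min-max principle.

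Choose $N\asymp t^{1/(b-1)}$ with $tB^2\sum_{j>N}\lambda_j\le1/4$. On the first $N$ coordinates, consider
$$G^{-1/2}\{I/t+\phi_{\le N}(X_i)\phi_{\le N}(X_i)^\top\}G^{-1/2},\qquad i\le t.$$
These matrices are independent and positive semidefinite, their expectations sum to $I$, and their norms are at most some $\eta\lesssim D_t/t$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) states that such a sum has its spectrum in $[1/2,3/2]$, except with probability at most $2Ne^{-1/(10\eta)}$.

Suppose the spectrum lies in this interval. Write $w=w'+w''$ with $w'=w_{\le N}$. Since $B\ge1$, both $\|w''\|_A^2$ and $t\|w''\|_\Lambda^2$ are at most $\|w''\|^2/4$. Therefore
$$\tfrac14\|w\|_G^2\le\tfrac12\|w'\|_H^2+\tfrac34\|w''\|^2\le\|w\|_H^2\le2\|w'\|_H^2+\tfrac32\|w''\|^2\le3\|w\|_G^2.$$
Thus $\Pr(\mathcal E_t^c)$ decays faster than every power of $t$.

The event $\mathcal E_t$ depends only on the design. In the average setting, $\mathbb E[Y_i^2\mid X_{1:t}]\le1+\kappa$ and $\mathbb E[\|f^\star\|^2\mid X_{1:t}]\le\kappa$, which proves the first claim. For $f^\star\in\mathcal F$, take $m=\lceil t^{(p+1)/(b-1)}\rceil$. Then $\|f^\star_{\le m}\|_\infty^2\le B^2R^2m$ is polynomial in $t$, while $\mathbb E\sum_if^\star_{>m}(X_i)^2\le R^2t^{-p}$. The claim follows again. ∎

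Comparison with $w=0$ in the ridge objective shows that $\|\mu\|^2$ and all $\|\mu_S\|^2$ are at most $\sum_iY_i^2$. So $\mathcal E_t^c$ contributes $O(t^{-2})$ to each expected risk below.

Put $w_j^\star=f_j^\star/\sqrt{\lambda_j}$. In the average setting these are independent standard normal variables. Define
$$V_m=\|\mu-w^\star_{\le m}\|_H^2,\qquad L_0=\|f_\mu-f^\star\|^2.$$

**Lemma A.2 (Exact posterior mean).** *For $1\le m\le D_t$,*
$$\mathbb EV_m\lesssim\mathbb E\|w^\star_{\le m}\|^2+t\,\mathbb E\|f^\star_{>m}\|^2+D_t\lesssim tm^{1-b}.\tag{A.4}$$
*Moreover $\mathbb EL_0\lesssim D_t/t$. In the average setting, $\mathbb EV_m^\theta\le C_\theta(tm^{1-b})^\theta$ for every $\theta\ge1$.*

*Proof.* Let $z=(f^\star_{>m}(X_i))_{i\le t}$. Then
$$\mu-w^\star_{\le m}=H^{-1}(-w^\star_{\le m}+\Phi^*z+\Phi^*\xi).$$
Since $H^{-1}\preceq I$ and $\Phi H^{-1}\Phi^*\preceq I$,
$$V_m\le3\big\{\|w^\star_{\le m}\|^2+\|z\|^2+\langle\xi,\Phi H^{-1}\Phi^*\xi\rangle\big\}.$$
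For every design, the last term has conditional mean
$$\sum_j\frac{a_j}{1+a_j}\le D_t+\sum_{j>D_t}a_j\le D_t+\sum_{j>D_t}\langle e_j,Ae_j\rangle\le D_t+tB^2\sum_{j>D_t}\lambda_j\lesssim D_t.$$
The second inequality is Ky Fan's principle. In both settings $\mathbb E\|w^\star_{\le m}\|^2\lesssim m$ and $\mathbb E\|f^\star_{>m}\|^2\lesssim m^{1-b}$. Also $m\le D_t\lesssim tm^{1-b}$. This proves (A.4).

On $\mathcal E_t$ we have $L_0\le8V_{D_t}/t+2\|f^\star_{>D_t}\|^2$, which gives the bound on $\mathbb EL_0$.

In the average setting, condition on the design. Each of the three terms bounding $V_m$ is then a nonnegative combination of squared standard normal variables, with mean $O(tm^{1-b})$. Minkowski's inequality gives the higher moments. ∎

On $\mathcal E_t$,
$$L(S)\le2L_0+8\Delta(S)/t.\tag{A.5}$$
Together with (A.1) and (A.3), this shows that any random finite-dimensional $S$ satisfies
$$\begin{aligned}\mathbb EL(S)&\lesssim D_t/t+t^{-1}\mathbb E[\Delta(S)\mathbf 1_{\mathcal E_t}],\\\mathbb E\,r(Q_t^S)&\lesssim D_t/t+\mathbb EL(S)+\mathbb E[\|\rho_S\|_\infty^2\mathbf 1_{\mathcal E_t}].\end{aligned}\tag{A.6}$$
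Likewise $\mathbb E\,r(\Pi_t)\lesssim D_t/t$. At $t=0$, all these posteriors equal the prior and have bounded expected risk. In particular $\mathfrak R_T^\Pi\lesssim D_T$.

The next bound is classical (see Yang and Barron, 1999, and Seeger et al., 2008). We include a proof that covers all $s>0$.

**Lemma A.3 (Statistical lower bound).** *For $T\ge T_0$, every sequential predictor has $\mathfrak R_T^{\sup}\gtrsim D_T$ and $\mathfrak R_T^{\rm ave}\gtrsim D_T$.*

*Proof.* The product of the predictive densities is a conditional density for $Y_{1:T}$ given $X_{1:T}$. Under any prior on $f^\star$, the mixture minimizes the average KL divergence among such densities. The average regret is therefore at least the mutual information $I(f^\star;Y_{1:T}\mid X_{1:T})$.

Under $\Pi_0$, this information equals $\frac12\mathbb E\sum_j\log(1+a_j)$. On $\mathcal E_T$ we have $a_j\ge1$ for all $j\le cD_T$, which proves the second claim.

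For the first claim, put $\delta^2=4B^2(1+R^2)/T$ and $m=\lfloor(R^2/\delta^2)^{1/b}\rfloor\asymp D_T$. Let $f^\star=\delta\sum_{j\le m}\omega_j\psi_j\in\mathcal F$, with independent uniform signs $\omega_j$. Given the signs, $T^{-1}\sum_iY_i\psi_j(X_i)$ has mean $\delta\omega_j$ and variance at most $\delta^2/4$. Its sign therefore recovers $\omega_j$ with probability at least $3/4$. By Fano's inequality, the data carry at least a fixed positive amount of information about each $\omega_j$. Since the signs are independent, the total information is at least of order $m$. ∎

### A.2 Proof of Theorem 2.2

*Part (i).* Theorem 4.1 and Lemma A.3 give the lower bound. Theorem 4.2 and $\mathfrak R_T^\Pi\lesssim D_T$ give the upper bound.

*Part (ii).* For the upper bounds, insert Theorems 3.2 and 3.3 and the variance bound of Lemma B.1 into (A.6), and sum over $t$.

For the lower bounds, part (i) supplies the first two terms. If $TJ^{-b}$ exceeds a sufficiently large multiple of $D_T$, then Theorem 3.2 applies to all $t\in[T/2,T)$ with the same $f^\star$. By (A.3), $\mathfrak R_T^{\sup}\gtrsim TJ^{-b}$. Otherwise this term is absorbed by $D_T$.

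The term $TJ^{-q}$ follows in the same way from Theorem 3.3 when $b>2$ and $J\ge J_0$. In the remaining cases it is $O(TJ^{-2(b-1)})$.

*Part (iii).* For the spectral scheme, $\Delta(S_t)\le V_{\min(J,D_t)}$ and $\|\rho_{S_t}\|_\infty\le B^2\sum_{j>J}\lambda_j$. The upper bound follows from (A.4) and (A.6).

For a blind scheme, the predictive mean lies in $\{f_w:w\in S_t\}$. This subspace of $L^2(\mathbb P_X)$ has dimension at most $J$ and is independent of $f^\star$. Under $\Pi_0$, the expected squared distance from $f^\star$ to it is at least $\sum_{j>J}\lambda_j$, by Ky Fan's principle.

For the worst case, draw $f^\star$ uniformly from $\{R(2J)^{(1-b)/2}\psi_j:j\le2J\}\subset\mathcal F$. The expected squared distance is then at least $R^2(2J)^{1-b}/2$. In both cases, apply (A.3), sum over $t$ and use Lemma A.3. ∎

### A.3 Proof of Proposition 2.3

Let $\sigma^2(Q)=\mathbb E_Q\|f-\mathbb E_Qf\|^2$. We may assume that $Q_t$ has a finite second moment, since otherwise the distance is infinite. Centering any coupling and applying the triangle inequality gives $W_2(Q_t,\Pi_t)\ge\sigma(Q_t)-\sigma(\Pi_t)$.

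The conditional prior is retained, so
$$\sigma^2(Q_t)\ge\operatorname{tr}(P^\perp\Lambda)\ge\sum_{j>J}\lambda_j\gtrsim J^{1-b}.$$
Lemma A.1 gives $\mathbb E\sigma^2(\Pi_t)\lesssim D_t/t\asymp D_t^{1-b}$. For small $c$, Minkowski's inequality yields the lower bound.

The independent coupling gives
$$W_2^2(Q_t^S,\Pi_t)\le\|f_{\mu_S}-f_\mu\|^2+\int(\rho_S+2v_\Pi)\,\mathrm d\mathbb P_X.$$
Each of the three schemes has $\mathbb E[\Delta(S_t)\mathbf 1_{\mathcal E_t}]\lesssim tJ^{1-b}$, and $\|\rho_{S_t}\|_\infty\lesssim J^{1-b}$ on $\mathcal E_t$. These bounds are established in A.2, Lemma B.1 and C.2, respectively. Lemma A.1 now gives the upper bound. ∎

### A.4 Proof of Proposition 2.4

Divide the torus into $n^d$ cubes of side $1/n$, where $n=\lceil(2J)^{1/d}\rceil$. Fix $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$ and $\|\chi\|=1$. Let $F=\sum_i\chi(n\cdot-i)$, with one bump in each cube. Then $\|F\|=1$, and all frequencies of $F$ lie in $n\mathbb Z^d\setminus\{0\}$.

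Let $\Sigma$ be the operator with $\Sigma\psi_j=\lambda_j\psi_j$. A basis function of frequency $k$ has index $j\asymp(1+|k|)^d$, so $\lambda_j\asymp(1+|k|)^{-d-2s}$. Hence $f^\star=c\,n^{d+s}\Sigma F$ lies in $\mathcal F$ for a small constant $c$.

Given any points $z_1,\dots,z_J$, let $F_0$ be the sum of the bumps in those open cubes that contain none of the points. Then $\|F_0\|^2\ge1/2$. The Sobolev norm of $F_0$ of integer order $l$ is $O(n^l)$, so interpolation gives $\|\Sigma^{-1}F_0\|\lesssim n^{d+2s}$. Furthermore,
$$\langle\Sigma^{-1}F_0,f_{\phi(z_i)}\rangle=F_0(z_i)=0,\qquad\langle\Sigma^{-1}F_0,f^\star\rangle\ge c\,n^{d+s}/2.$$
The distance from $f^\star$ to the span of the $f_{\phi(z_i)}$ is therefore at least of order $n^{-s}$. Thus $L(S_t)\gtrsim J^{1-b}$ for every data set, and (A.3) completes the proof. ∎

## B Proofs for Section 3

We use throughout that $h$ is increasing and nonnegative, with $u/2-1\le h(u)\le u$ for $u\ge0$.

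### B.1 Proof of Theorem 3.1

The subspace $U_{J-1}+\operatorname{span}(\mu)$ has $\Delta=0$, and its compression of $A$ has $a_1,\dots,a_{J-1}$ among its eigenvalues. Hence $\Gamma^*\ge0$.

Let $a_1'\ge\dots\ge a_J'$ be the eigenvalues of the compression of $A$ to $S$, padded with zeros. Interlacing gives $a_j'\le a_j$. Therefore
$$\Gamma^*-2\le\Gamma(S)\le h(a_J')-\Delta(S),$$
so $\gamma\le a_J'\le a_J$. Since $a_J'\|w\|^2\le\|w\|_A^2$ on $S$, this proves (3.1).

Now let $w\perp S$ be a unit vector, and let $P_1$ project onto $S+\operatorname{span}(w)$. Fischer's determinant inequality gives
$$\det(I+P_1AP_1)\le\det(I+PAP)\,(1+\|w\|_A^2),$$
while $\operatorname{tr}(P_1AP_1)=\operatorname{tr}(PAP)+\|w\|_A^2$. Using interlacing again,
$$\operatorname{tr}h(PAP)+h(\|w\|_A^2)\le\operatorname{tr}h(P_1AP_1)\le\sum_{j\le J+1}h(a_j).$$
Because $\Gamma(S)\ge-2$, we have $\operatorname{tr}h(PAP)\ge\sum_{j<J}h(a_j)-2$. Thus $h(\|w\|_A^2)\le2a_J+2$, and $\|w\|_A^2\le4a_J+6$. This proves (3.2). ∎

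**Lemma B.1 (Residual of a trained subspace).** *Put $m=\min(J,D_t)$. On $\mathcal E_t$, if $S$ is trained or $S=U_J$, then*
$$\|P^\perp w\|_H^2\lesssim tm^{-b}\|P^\perp w\|^2,\qquad\|P^\perp\Lambda^{1/2}\|_{\rm op}^2\lesssim m^{-b},\qquad\|\rho_S\|_\infty\lesssim m^{1-b}.$$
*If $S$ is trained, then also $\Delta(S)\lesssim tm^{-b}$ on $\mathcal E_t$.*

*Proof.* On $\mathcal E_t$ we have $a_J+1\lesssim tm^{-b}$. Theorem 3.1 gives the bound on $\Delta(S)$. The first inequality follows from (3.2), which also holds for $U_J$.

Since $t\Lambda\preceq4H$, it follows that $\|\Lambda^{1/2}P^\perp\|_{\rm op}^2\lesssim m^{-b}$. Taking adjoints gives the second inequality.

Finally, $\|\Lambda^{-1/2}\phi_{\le m}(x)\|^2\le B^2m$, so
$$\rho_S(x)\le2B^2m\|P^\perp\Lambda^{1/2}\|_{\rm op}^2+2B^2\sum_{j>m}\lambda_j\lesssim m^{1-b}.\qquad∎$$

We record one more consequence of (3.1). For any $u\in\ell^2$, the vector $\mu_S-Pu$ is the $H$-orthogonal projection of $\mu-Pu$ onto $S$. Hence a trained $S$ satisfies
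$$\gamma\|\mu_S-Pu\|^2\le\|\mu-Pu\|_H^2\le2\|\mu-u\|_H^2+2\|P^\perp u\|_H^2.\tag{B.1}$$
In the remaining proofs, $S=S_t$ and $\tau=tJ^{-b}$.

### B.2 Proof of Theorem 3.2

The upper bound follows from Lemma B.1 and (A.6).

For the lower bound, $w_j^\star=\delta j^{-1/2}$. Since $\sum_jj^{b-1}\lambda_j/j<\infty$, the function belongs to $\mathcal F$ for small $\delta\le1$. Constants below do not depend on $\delta$ unless it is displayed. Assume $D_t\le\delta^2\tau$, which is the stated condition with $C=\delta^{-2}$. It implies $J\le D_t$ and $t\ge\tau\ge\delta^{-2}$.

Put $u=w^\star_{\le J}$. Then $\|u\|^2\le D_t$ and $t\|f^\star_{>J}\|^2\lesssim\delta^2\tau$, so the first inequality in (A.4) gives $\mathbb EV_J\lesssim\delta^2\tau$. For small $\delta$, Markov's inequality and Lemma A.1 provide an event of probability at least $1/2$ on which $\mathcal E_t$ holds and $V_J\lesssim\delta^2\tau$. We work on this event.

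For the projection onto either $S$ or $U_J$, Lemma B.1 gives
$$\|P^\perp u\|^2\lesssim J^{-b}\sum_{j\le J}\frac{\delta^2}{j\lambda_j}\lesssim\delta^2,\qquad\|\mu-Pu\|_H^2\lesssim\delta^2\tau.\tag{B.2}$$
Applied to $U_J$, this shows that $\Delta(U_J)\le C_1\delta^2\tau$. Hence, for small $\delta$,
$$\gamma\ge\Gamma(U_J)-2=h(a_J)-\Delta(U_J)-2\ge t\lambda_J/8-7/2-C_1\delta^2\tau\gtrsim\tau.$$
Applied to $S$, the bounds (B.1) and (B.2) now give $\|\mu_S-Pu\|^2\lesssim\delta^2$. Therefore $\|\mu_S-u\|^2\le C_2\delta^2$ for a constant $C_2>0$.

Choose an integer $K$ with $\log(K/2)\ge4C_2$, and consider the coordinates $J<j\le KJ$. On this block, $w^\star$ has squared norm at least $\delta^2\log(K/2)\ge4C_2\delta^2$. The vector $\mu_S$ has squared norm at most $C_2\delta^2$ there, because $u$ vanishes on the block. Consequently
$$L(S)\ge\lambda_{KJ}C_2\delta^2\gtrsim\delta^2J^{-b}.$$
Fixing $\delta$ and taking expectations completes the proof. ∎

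### B.3 Proof of Theorem 3.3

If $J>D_t$, Lemma B.1 and (A.6) give the upper bound. Assume therefore that $J\le D_t$, and define
$$\mathcal A_J=\{m/2\le\|w^\star_{\le m}\|^2\le2m\text{ for all }m\ge J\}.$$
Chi-square tail bounds and a union bound give $\Pr(\mathcal A_J^c)\lesssim e^{-cJ}$.

*Step 1: two inequalities.* Put $M=\|\mu_S\|^2+J$. We claim that on $\mathcal E_t\cap\mathcal A_J$,
$$\gamma M\lesssim J\tau+V_J,\qquad L(S)\gtrsim M^{1-b}.\tag{B.3}$$
Take $u=w^\star_{\le J}$, so that $\|u\|^2\le2J$. By (B.1) and Lemma B.1,
$$\gamma\|\mu_S-Pu\|^2\lesssim V_J+J\tau.$$
Also $M\le2\|\mu_S-Pu\|^2+5J$ and $\gamma\le a_J\lesssim\tau$. This proves the first inequality.

For the second, take $m=\lceil8\|\mu_S\|^2\rceil+J\asymp M$. Then
$$L(S)\ge\lambda_m\|(w^\star-\mu_S)_{\le m}\|^2\ge\lambda_m\big(\sqrt{m/2}-\sqrt{m/8}\big)^2\gtrsim M^{1-b}.$$

*Step 2: the upper bound.* Set $\nu=b-1$ if $b>2$ and $\nu=2$ otherwise. Put $\theta=\nu/(\nu-1)$, so that $q=(b-1)\theta$. Work on $\mathcal E_t\cap\mathcal A_J$. Since $M\ge1$ and $\nu\ge b-1$, (B.3) gives $M\gtrsim L(S)^{-1/\nu}$.

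If $L(S)>4L_0+32/t$, then (A.5) gives
$$\gamma\ge\Delta(S)-2\ge tL(S)/16.$$
The first inequality in (B.3) then yields $L(S)^{1/\theta}\lesssim J^{1-b}+V_J/t$. In either case,
$$L(S)\lesssim L_0+1/t+(J^{1-b}+V_J/t)^\theta.$$
By Lemma A.2, the right side has expectation $O(D_t/t+J^{-q})$.

On $\mathcal E_t\cap\mathcal A_J^c$, Lemma B.1 and (A.5) give $L(S)\le2L_0+O(1)$. This event contributes $O(D_t/t+e^{-cJ})$, which proves the upper bound.

*Step 3: the lower bound.* Let $b>2$, so that $\theta=(b-1)/(b-2)$. Put $k=\lceil KJ^\theta\rceil$, where $K\ge2$ will be fixed below. With $C=K^{b-1}$, the hypothesis $J^{-q}\ge CD_t/t$ implies $KJ^\theta\le t^{1/b}$. Thus $2J\le k\le D_t$.

We compare $S$ with the subspace
$$S_1=U_{J-1}+\operatorname{span}(w^\star_{\le k}).$$
Let $v$ be the component of $w^\star_{\le k}$ orthogonal to $U_{J-1}$. This vector is nonzero almost surely. Since $U_{J-1}$ is invariant under $A$ and $w^\star_{\le k}\in S_1$,
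$$\Gamma^*\ge\Gamma(S_1)\ge h\big(\|v\|_A^2/\|v\|^2\big)-V_k.\tag{B.4}$$

The quantity $\|v_{\le2J}\|^2$ is at least the squared distance from $w^\star_{\le2J}$ to $\{u_{\le2J}:u\in U_{J-1}\}$. This subspace depends only on the design and has dimension at most $J-1$. Given the design, the squared distance is therefore chi-square with at least $J+1$ degrees of freedom.

For large $J_0$, chi-square tails, Lemmas A.1 and A.2 and Markov's inequality show that the following hold together with probability at least $1/2$:
$$\mathcal E_t\cap\mathcal A_J,\qquad\|v_{\le2J}\|^2\ge J/2,\qquad V_J\lesssim J\tau,\qquad V_k\lesssim tk^{1-b}.$$
The constants here do not depend on $K$. On this event,
$$\|v\|^2\le2k,\qquad\|v\|_H^2\ge t\lambda_{2J}J/8\gtrsim J\tau.$$
Since $k\le D_t$, we also have $tk^{1-b}\gtrsim1$. Substituting into (B.4) gives
$$\gamma\ge\Gamma^*-2\ge c_1\frac{J\tau}{k}-C_1tk^{1-b}\ge(c_1-C_1K^{2-b})\frac{J\tau}{k}.$$
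Fix $K$ so large that the last coefficient is at least $c_1/2$. The first inequality in (B.3) now gives $M\lesssim k$, and the second gives $L(S)\gtrsim k^{1-b}\asymp J^{-q}$. Taking expectations completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Fix $x$ and put $\beta=1+\rho_S(x)$. Given the inducing variables, $f(x)$ is Gaussian with variance $\rho_S(x)$. The predictive density $p$ is therefore a location mixture of normal densities with variance $\beta$. This remains true after a translation of $Q$.

Let $p_a$ be the density of $\mathrm N(f^\star(x)+a,\beta)$. For $Y\sim\mathrm N(f^\star(x),1)$,
$$\mathbb E\frac{p_a(Y)}{p_0(Y)}=\exp\Big(\frac{a^2}{2\beta^2}-\frac{a^2}{2\beta}\Big)\le1.$$
Mixing over $a$ and applying Jensen's inequality gives $\mathbb E\log\{p(Y)/p_0(Y)\}\le0$. The predictive KL divergence at $x$ is thus at least that of $p_0$, which is
$$\tfrac12g(\rho_S(x))\ge\frac{\rho_S(x)^2}{4(1+\kappa)^2}.$$
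Finally, Ky Fan's principle gives
$$\int\rho_S\,\mathrm d\mathbb P_X=\operatorname{tr}(P^\perp\Lambda)\ge\sum_{j>J}\lambda_j.$$
Another application of Jensen's inequality proves the claim. ∎

### C.2 Proof of Theorem 4.2

For the augmented subspace, $\mu_S=\mu$ and $\|\rho_S\|_\infty\le B^2\sum_{j\ge J}\lambda_j\lesssim J^{1-b}$. Use (A.2), together with $g\ge0$ and $(1+v_S)^{-1}-(1+v_\Pi)^{-1}\le v_\Pi$, to obtain
$$r(Q_t^S)-r(\Pi_t)\le\tfrac14\|v_S\|^2+\tfrac12\|v_\Pi\|_\infty L_0.$$
By (A.1) and Lemmas A.1 and A.2, the right side has expectation $O(J^{-2(b-1)}+(D_t/t)^2)$ for $t\ge1$. The difference vanishes at $t=0$. Summing over $t$ proves the theorem. ∎

### C.3 Proof of Theorem 4.3

Fix $4n\le t<8n$. We apply Appendix A.1 to the observations $2n+1,\dots,t$, whose number is $t'=t-2n\in[2n,6n)$. Since $\hat w\in S^{(n)}$,
$$\Delta(S^{(n)})\le2V_m+2\|\hat w-w^\star_{\le m}\|_H^2.$$
We have $m=D_n\le D_{t'}$, so (A.4) gives $\mathbb EV_m\lesssim m$.

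The pilot error is independent of $H$, and $\mathbb EH=I+t'\Lambda$. Also $\mathbb E(\hat f_j-f_j^\star)^2\le B^2\mathbb EY_1^2/n\lesssim1/n$, and $\lambda_j^{-1}\lesssim n$ for $j\le m$. Hence
$$\mathbb E\|\hat w-w^\star_{\le m}\|_H^2=\sum_{j\le m}(\lambda_j^{-1}+t')\,\mathbb E(\hat f_j-f^\star_j)^2\lesssim m.$$
The spectral features in $S^{(n)}$ ensure that $\|\rho_{S^{(n)}}\|_\infty^2\lesssim m^{1-b}$. By (A.6),
$$\mathbb E\,r(Q_t)\lesssim m/n+m^{1-b}\lesssim D_t/t,$$
and summation gives the regret bounds.

At most three values of $n$ are active in any round. For each of them, updating the pilot costs $O(m)$. An orthonormal basis of $S^{(n)}$ consists of $\lceil\sqrt m\rceil$ coordinate vectors and the normalized remaining part of $\hat w$, if that part is nonzero. Evaluating these features costs $O(m)$. The variational covariance has dimension $O(\sqrt m)$, so storing it, updating it by the Sherman–Morrison formula and forming the prediction each cost $O(m)$. ∎
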